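\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\Ps}{P^\star}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\begin{frontmatter}

\title{Bayesian nonparametric tests for multivariate locations:\\ finite-sample size and power without density assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Dirichlet process posterior for the spatial median yields a test of location, which rejects when the null value lies outside a credible region. Bhattacharya and Ghosal (2020) showed that, with a credible ellipsoid, the size converges to the nominal level at each fixed distribution having a locally bounded density. We keep their posterior and shape the region by spatial signs. For every sample size $n$ and every distribution without an atom at its median, the size is then within $C(k+M)/(\lambda\sqrt n)$ of the nominal level. Here $C$ is an absolute constant, $k$ is the dimension, $M$ is the prior mass and $\lambda$ is the smallest eigenvalue of the sign covariance matrix. A similar bound holds for the power, and no local asymptotic power is lost. The ellipsoid admits no such bound: at level $0.05$ in dimension ten, its size can exceed $0.98$ at spherical distributions with bounded densities, however large the sample. The proof rests on a Bernstein--von Mises theorem in total variation, with the optimal rate $n^{-1/2}$, which holds for individual data sets and allows the posterior to be far from Gaussian.
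\end{abstract}

\begin{keyword}
Bayesian bootstrap \sep Bernstein--von Mises theorem \sep credible region \sep spatial median \sep uniform validity.
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{S1}

Tests for the center of a multivariate distribution are usually built either on the sample mean, like Hotelling's $T^2$-test, or on spatial signs and ranks \citep{oja}. Much of the appeal of the sign test is that its null distribution involves only the directions of the observations from the center. Their distances may be distributed in any way. This paper shows that a test derived from a posterior credible region can share this property, up to an error of order $n^{-1/2}$.

Let $Y_1,\dots,Y_n$ be independent observations from a distribution $\Ps$ on $\R^k$, $k\ge2$. Write $Pf=\int f\,\mathrm dP$, and let $U(y)=y/\|y\|$, with $U(0)=0$, be the spatial sign. The spatial median of $P$ is
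\[
\theta(P)=\argmin_{\theta\in\R^k}P(\|Y-\theta\|-\|Y\|),
\]
and the one-sample problem is to test
\[
H_0:\theta(\Ps)=\theta_0\quad\text{against}\quad H_1:\theta(\Ps)\ne\theta_0 .
\]
\citet{BG20} give $P$ a Dirichlet process prior and reject $H_0$ when $\theta_0$ is outside an ellipsoid of posterior probability $1-\alpha$. Their main theorem says that the size tends to $\alpha$ when $k$, the prior and $\Ps$ are fixed and $\Ps$ has a locally bounded density. It gives neither a rate nor uniformity in $\Ps$.

We use the same posterior, and replace the ellipsoid by a credible region $\cC_n(\alpha)$ whose contours are those of the spatial sign statistic. Our main result, Theorem~\ref{T1}, is that under $H_0$
\begin{equation}\label{main}
\sup_{0<\alpha<1}\big|\Ps(\theta_0\notin\cC_n(\alpha))-\alpha\big|\le\frac{C(k+M)}{\lambda\sqrt n}
\end{equation}
for all $n$, provided only that $\Ps\{\theta_0\}=0$. Here $C$ is an absolute constant, $M$ is the mass of the centering measure of the prior, and $\lambda$ is the smallest eigenvalue of the covariance matrix of $U(Y-\theta_0)$. If $\theta_0$ is an atom, the upper bound on the size remains true. No density, moment or inverse moment is needed. The spatial median need not be asymptotically normal, and it need not converge at the rate $n^{-1/2}$.

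The change of shape cannot be avoided, because the size of the ellipsoid test does not converge to $\alpha$ uniformly, even over spherical distributions with bounded densities (Theorem~\ref{T5}). It also costs nothing in regular one-sample problems, where the two tests have the same local asymptotic power (Theorem~\ref{T4}).

The main step is Theorem~\ref{T2}, which describes the posterior for an arbitrary data set. Up to an error of order $n^{-1/2}$ in total variation, $\theta(P)$ is distributed as the spatial median of the empirical measure after a linear tilt by a $k$-dimensional standard Gaussian vector. The dependence of the median on the tilt may be highly nonlinear, and we never linearize it.

Section~\ref{S2} reviews earlier work. Section~\ref{S3} defines the one-sample and two-sample tests and states the results on their size. Section~\ref{S4} treats power, and Section~\ref{S5} compares the new region with the ellipsoid. The proofs are collected in Section~\ref{S6}, and Section~\ref{S7} discusses what remains open.

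\section{Overview of existing results}\label{S2}

The level theorem of \citet{BG20} is derived from a Bernstein--von Mises theorem of \citet{BG22}. For a locally bounded density with spatial median $\theta_0$, the latter states that the posterior distribution of $\sqrt n(\theta(P)-\hat\theta_n)$ converges weakly to $\N_k(0,V^{-1}\Sigma V^{-1})$. Here $\hat\theta_n$ is the sample spatial median and
\begin{equation}\label{SV}
\Sigma=\Ps\{U(Y-\theta_0)U(Y-\theta_0)^T\},\qquad
V=\Ps\bigg\{\frac{I_k-U(Y-\theta_0)U(Y-\theta_0)^T}{\|Y-\theta_0\|}\bigg\}.
\end{equation}
The matrix $V$ is finite only if $\Ps\|Y-\theta_0\|^{-1}<\infty$. Conditions on inverse moments also underlie the later non-asymptotic and high-dimensional theory of the sample spatial median; see \citet{minsker}, the bootstrap results of \citet{cheng}, and the account in \citet{feng}. On the Bayesian side, \citet{ray} give Gaussian approximations to the posterior Dirichlet process itself. \citet{schoetz} gives finite-sample posterior risk bounds for its power Fr\'echet means of order in $(1,2]$. For $k=1$ the posterior of the median is explicit \citep{hjortpetrone}, and its rank among the data has a binomial law when $M=0$. Theorem~\ref{T2} can be read as a multivariate substitute for that formula.

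It is well known that frequentist confidence sets can avoid the matrix $V$. One can invert the spatial sign test \citep{oja}, or more generally a test based on an estimating equation \citep{parzen,chang}. \citet{takatsu} construct confidence sets that remain valid in irregular minimization problems. Accordingly, the sampling distribution of our statistic is the easy half of \eqref{main}, and we obtain it from a Berry--Esseen bound of \citet{shao}. The results on confidence sets do not determine their posterior probability, which is our subject. We know of no earlier result that matches credibility and coverage for the spatial median, $k\ge2$, without a condition on the distances $\|Y-\theta_0\|$.

Three older ideas enter the proofs. The tilted empirical measures are a linear version of the least favorable families used in bootstrap theory \citep{efron,diciccio}. The expression for the posterior density is of the type developed for M-estimators by \citet{skovgaard} and \citet{almudevar}. The example in Section~\ref{S5} is a multivariate relative of the non-regular medians studied by \citet{knight}.

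\section{Bayesian Non-parametric Tests}\label{S3}

Unless stated otherwise, $C$ denotes an absolute constant whose value may change between occurrences. We write $F_k(\cdot\,;\kappa^2)$ for the chi-square distribution function with $k$ degrees of freedom and non-centrality $\kappa^2$. We put $F_k=F_k(\cdot\,;0)$ and $\chi^2_{k;\alpha}=F_k^{-1}(1-\alpha)$. The vector $Z$ is $\N_k(0,I_k)$, with density $\phi$.

\subsection{One-sample Problem}

The prior is $P\sim\mathrm{DP}(\beta)$, where $\beta$ is any finite measure on $\R^k$, of total mass $M$. The posterior, denoted by $\Pi$, is $\mathrm{DP}(\beta+n\mathbb P_n)$, where $\mathbb P_n$ is the empirical measure. We allow $M=0$, which gives the Bayesian bootstrap.

A posterior draw of the median can coincide with an observation, so we need a sign for such an observation. For $\|v\|\le1$, put
\[
U_{\theta,v}(y)=U(y-\theta)+v\,\mathbf 1\{y=\theta\}.
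\]
By the subgradient condition, $\theta$ is a spatial median of $P$ if and only if $PU_{\theta,v}=0$ for some such $v$. Let $v(P)$ be this vector if $\theta(P)$ is an atom of $P$, and let $v(P)=0$ otherwise. The median is unique unless $P$ is concentrated on a line \citep{milasevic}. In that case any measurable choice may be used. Define
\[
T_n(\theta,v)=\Big(\sum_{i=1}^nu_i\Big)^T\Big(\sum_{i=1}^nu_iu_i^T\Big)^{+}\Big(\sum_{i=1}^nu_i\Big),\qquad u_i=U_{\theta,v}(Y_i),
\]
where $+$ denotes the Moore--Penrose inverse, and set
\[
T_n(\theta)=\inf_{\|v\|\le1}T_n(\theta,v),\qquad T_n[P]=T_n(\theta(P),v(P)).
\]
If $\theta$ is not an observation, $T_n(\theta)$ is the usual spatial sign statistic. Let $r_{1-\alpha}=\inf\{x:\Pi(T_n[P]\le x)\ge1-\alpha\}$ and
\[
\cC_n(\alpha)=\{\theta:T_n(\theta)\le r_{1-\alpha}\}.
\]
Since $T_n(\theta(P))\le T_n[P]$, this region always has posterior probability at least $1-\alpha$. For $M=0$ the test is carried out as follows.
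\begin{itemize}
\item Draw independent $\mathrm{Exp}(1)$ weights $w_1,\dots,w_n$, and find the minimizer $\theta$ of $\sum_iw_i\|Y_i-\theta\|$.
\item Put $u_i=U(Y_i-\theta)$. If some observations equal $\theta$, give them instead the common vector for which $\sum_iw_iu_i=0$. Compute $T_n[P]$ from these $u_i$.
\item Repeat, and take $r_{1-\alpha}$ to be the $(1-\alpha)$-quantile of the values obtained.
\item Reject $H_0$ if $T_n(\theta_0)>r_{1-\alpha}$, that is, if $\theta_0\notin\cC_n(\alpha)$.
\end{itemize}
All results refer to the exact posterior, without Monte Carlo error. We use one assumption.

\begin{assumption}\label{A1}
The distribution $\Ps$ is not concentrated on a hyperplane through $\theta_0$. Equivalently, the smallest eigenvalue $\lambda$ of the matrix $\Sigma$ in \eqref{SV} is positive.
\end{assumption}

\begin{theorem}\label{T1}
Let $\Ps$ have spatial median $\theta_0$ and satisfy Assumption~\ref{A1}. For all $n\ge1$, $k\ge2$, $\beta$ and $\alpha\in(0,1)$,
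\[
\Ps(\theta_0\notin\cC_n(\alpha))\le\alpha+\frac{C(k+M)}{\lambda\sqrt n}.
\]
If $\Ps\{\theta_0\}=0$, then also
\[
\Ps(\theta_0\notin\cC_n(\alpha))\ge\alpha-\frac{C(k+M)}{\lambda\sqrt n}.
\]
\end{theorem}

Both conditions hold whenever $\Ps$ has a density. For a spherically symmetric distribution without an atom at its center, $\lambda=1/k$. Over all such distributions, the size therefore tends to $\alpha$ uniformly as long as $k(k+M)=o(\sqrt n)$.

Theorem~\ref{T1} follows from a result in which the data are fixed points. Let $\hat u_i=U_{\theta(\mathbb P_n),v(\mathbb P_n)}(Y_i)$, so that $\sum_i\hat u_i=0$. Put $\hat A=\sum_i\hat u_i\hat u_i^T$, and let $\hat\lambda$ be the smallest eigenvalue of $\hat A/n$. If $\hat\lambda>0$, define for $z\in\R^k$
\begin{equation}\label{tilt}
P_z=\frac1n\sum_{i=1}^n(1+a_i^Tz)\,\delta_{Y_i},\qquad a_i=\hat A^{-1/2}\hat u_i,
\end{equation}
when all the weights are positive, and $P_z=\mathbb P_n$ otherwise.

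\begin{theorem}\label{T2}
Let $Y_1,\dots,Y_n$ be any points of $\R^k$, $k\ge2$, with $\hat\lambda>0$, and put $\hat e=C(k+M)/(\hat\lambda\sqrt n)$.
\begin{enumerate}
\item[\upshape(i)] The total variation distance between the posterior law of $(\theta(P),T_n[P])$ and the law of $(\theta(P_Z),T_n[P_Z])$ is at most $\hat e$.
\item[\upshape(ii)] $\sup_x|\Pi(T_n[P]\le x)-F_k(x)|\le\hat e$, and hence $|F_k(r_{1-\alpha})-(1-\alpha)|\le\hat e$.
\item[\upshape(iii)] If the points are distinct, then $1-\alpha\le\Pi(\theta(P)\in\cC_n(\alpha))\le1-\alpha+\hat e$.
\end{enumerate}
The rate in {\upshape(i)} is optimal. For $M=0$ and each $k\ge2$, there are $c_k>0$ and data sets with $n\to\infty$ and $\hat\lambda\to1/k$ for which the laws of $\theta(P)$ and $\theta(P_Z)$ are at distance at least $c_kn^{-1/2}$.
\end{theorem}

The proofs use three lemmas. The first says that the individual signs cannot move much unless their sum does. It takes the place of all smoothness conditions on $\Ps$. For $\eps>0$, let $\rho_\eps(y)=(\|y\|^2+\eps^2)^{1/2}$ and $U^\eps(y)=\nabla\rho_\eps(y)=y/\rho_\eps(y)$.

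\begin{lemma}\label{L1}
Suppose that either $u_i=U_{\theta,v}(Y_i)$ and $u_i'=U_{\theta',v'}(Y_i)$ for all $i$, or $u_i=U^\eps(Y_i-\theta)$ and $u_i'=U^\eps(Y_i-\theta')$ for all $i$. Then for any $c_1,\dots,c_n\ge0$,
\[
\sum_ic_i\|u_i-u_i'\|^2\le2\Big\|\sum_ic_i(u_i-u_i')\Big\|.
\]
\end{lemma}

The second is a one-sided local limit theorem with relative error.

\begin{lemma}\label{L2}
Let $a_1,\dots,a_N\in\R^k$ satisfy $\sum_ja_ja_j^T=I_k$ and $\|a_j\|\le\ell$, and let $w_1,\dots,w_N$ be independent $\mathrm{Exp}(1)$ variables. Any log-concave version $f$ of the density of $\sum_j(w_j-1)a_j$ satisfies
\[
f(x)\ge\phi(x)\{1-C\ell(k^{3/2}+\|x\|^3)\},\qquad x\in\R^k.
\]
\end{lemma}

The third concerns the sampling distribution and does not assume $H_0$.

\begin{lemma}\label{L3}
Let $\Ps$ satisfy Assumption~\ref{A1} and fix $\|v\|\le1$. Put $\mu_v=\Ps U_{\theta_0,v}$, $\Sigma_v=\Ps(U_{\theta_0,v}U_{\theta_0,v}^T)$ and $\kappa^2=n\mu_v^T\Sigma_v^{-1}\mu_v$. Then
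\[
\sup_x\big|\Ps(T_n(\theta_0,v)\le x)-F_k(x;\kappa^2)\big|+\Ps(\hat\lambda<\lambda/8)\le\frac{C(k+\kappa^2)}{\lambda\sqrt n}.
\]
\end{lemma}

\subsection{Two-sample Problem}

Consider independent samples of sizes $n_1$ and $n_2$ from $\Ps_1$ and $\Ps_2$, with independent $\mathrm{DP}(\beta)$ priors on the two distributions. Let $T^{(j)}$ be the statistic $T_n$ of sample $j$. Let $r_{1-\alpha}$ now be the posterior $(1-\alpha)$-quantile of $T^{(1)}[P_1]+T^{(2)}[P_2]$, and put
\[
\cC(\alpha)=\{(\theta_1,\theta_2):T^{(1)}(\theta_1)+T^{(2)}(\theta_2)\le r_{1-\alpha}\}.
\]
The differences $\theta_1-\theta_2$ of the pairs in $\cC(\alpha)$ form a credible region for $\theta(P_1)-\theta(P_2)$, of posterior probability at least $1-\alpha$. We reject equality of the medians if this region does not contain zero.

\begin{theorem}\label{T3}
For $j=1,2$, let $\Ps_j$ satisfy Assumption~\ref{A1} at its spatial median, with eigenvalue $\lambda_j$. Put $e=C(k+M)\sum_{j=1}^2(\lambda_j\sqrt{n_j})^{-1}$. The probability that $\cC(\alpha)$ misses $(\theta(\Ps_1),\theta(\Ps_2))$ is at most $\alpha+e$. It is at least $\alpha-e$ if neither median is an atom. In particular, the two-sample test has size at most $\alpha+e$.
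\end{theorem}

The two distributions may have different shapes, and $n_1/n_2$ is unrestricted. Because the region for the difference is a projection, this test is in general conservative.

\section{Power Under Local Alternatives}\label{S4}

The next theorem gives the power of the one-sample test in finite samples. The departure from $H_0$ is measured by the mean spatial sign, so no parametric family is needed.

\begin{theorem}\label{T4}
Let $\Ps$ satisfy Assumption~\ref{A1} and $\Ps\{\theta_0\}=0$. Put $\mu=\Ps U(Y-\theta_0)$ and $\kappa^2=n\mu^T\Sigma^{-1}\mu$. Then
\[
\big|\Ps(\theta_0\notin\cC_n(\alpha))-\{1-F_k(\chi^2_{k;\alpha};\kappa^2)\}\big|\le\frac{C(k+M+\kappa^2)}{\alpha\lambda\sqrt n}.
\]
\end{theorem}

For example, let $\{\Ps_\theta\}$ have Lebesgue densities that are differentiable in quadratic mean at $\theta_0$, with score $\dot\ell$, and let $\theta(\Ps_{\theta_0})=\theta_0$. Since $U$ is bounded, along $\Ps_{\theta_0+h/\sqrt n}$ the matrix $\Sigma$ converges to its null value and
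\[
\sqrt n\,\mu\to\mu_h=\Ps_{\theta_0}\{U(Y-\theta_0)\,\dot\ell(Y)^Th\}.
\]
The limiting non-centrality is thus $\mu_h^T\Sigma^{-1}\mu_h$. When $V$ is finite, this equals the non-centrality $(V^{-1}\mu_h)^T(V^{-1}\Sigma V^{-1})^{-1}(V^{-1}\mu_h)$ in Theorem~3 of \citet{BG20}.

\section{Comparison with the Credible Ellipsoid}\label{S5}

Take $M=0$, as in the algorithm of \citet{BG20}. Let $\bar\theta$ and $S$ be the posterior mean and covariance matrix of $\theta(P)$, and let $D(\theta)=(\theta-\bar\theta)^TS^{-1}(\theta-\bar\theta)$. Their test rejects when $D(\theta_0)$ exceeds the posterior $(1-\alpha)$-quantile of $D(\theta(P))$. Denote its rejection probability by $\pi_n(\Ps)$. Take $\theta_0=0$. For $p>1$, let $Q_p$ be the spherically symmetric distribution with
\[
Q_p(\|Y\|\le s)=s^{1/p},\qquad0\le s\le1.
\]
It is absolutely continuous and has compact support.

\begin{theorem}\label{T5}
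Fix $k\ge2$ and $0<\alpha<1/2$, and let $z_\alpha$ be the upper $\alpha$-quantile of $\N(0,1)$. Then
\[
\liminf_{p\to\infty}\,\liminf_{n\to\infty}\,\pi_n(Q_p)\ge1-F_k(z_\alpha^2).
\]
If $\mathcal S$ is the class of spherically symmetric distributions with bounded densities, then
\[
\liminf_{n\to\infty}\,\sup_{\Ps\in\mathcal S}\pi_n(\Ps)\ge1-F_k(z_\alpha^2).
\]
\end{theorem}

For $\alpha=0.05$, the lower bound exceeds $0.258$ when $k=2$ and $0.987$ when $k=10$. On all these distributions, the test of Section~\ref{S3} has size within $Ck^2/\sqrt n$ of $\alpha$. The ellipsoid fails because the posterior mean lies far out in the tail of the posterior. Where the posterior mass is, the ellipsoid then looks like a half-space.

\begin{remark}
At a fixed regular distribution the two tests agree asymptotically. For a locally bounded density, $\sqrt n(\hat\theta_n-\theta_0)=V^{-1}n^{-1/2}\sum_iU(Y_i-\theta_0)+o_P(1)$ under $H_0$. Suppose that $\bar\theta=\hat\theta_n+o_P(n^{-1/2})$ and $nS=V^{-1}\Sigma V^{-1}+o_P(1)$, as in Lemma~1 of \citet{BG20}. Then $D(\theta_0)=T_n(\theta_0)+o_P(1)$, and both critical values tend to $\chi^2_{k;\alpha}$. So the decisions coincide with probability tending to one, under $H_0$ and under contiguous alternatives.
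\end{remark}

\begin{remark}
Some dependence on $\lambda$ is necessary in Theorem~\ref{T1}. Let $k=2$, $M=0$ and $t=\eta/(1-\eta)$ for small $\eta>0$. Put mass $(1-\eta)/2$ at each of $(\pm\sqrt{1-t^2},t)$ and mass $\eta$ at $(0,-1)$, so that the median is zero. The statistic is the squared length of the projection of $(1,\dots,1)^T$ on the columns of the $n\times k$ matrix of signs. If $(0,-1)$ is not observed, then $T_n(0)=n$. On the other hand $T_n[P]<n$, because the positive vector of weights is orthogonal to the columns. Hence the size tends to one as $\eta\to0$ with $n$ fixed.
\end{remark}

\section{Proofs}\label{S6}

The lemmas are proved first. Theorem~\ref{T2} comes next, and the other theorems follow. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

\begin{proof}[Proof of Lemma~\ref{L1}]
If $\theta=\theta'$, every nonzero difference $u_i-u_i'$ equals $v-v'$. This vector has norm at most $2$, and the claim follows. Otherwise let $e=U(\theta'-\theta)$. It suffices to show that
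\begin{equation}\label{mono}
e^T(u_i-u_i')\ge\tfrac12\|u_i-u_i'\|^2\quad\text{for every }i.
\end{equation}
For unit vectors $q,q'$ and $r,r'>0$,
\[
(q-q')^T(rq-r'q')=\tfrac12(r+r')\|q-q'\|^2.
\]
Apply this in $\R^{k+1}$ to $rq=(Y_i-\theta,\eps)$ and $r'q'=(Y_i-\theta',\eps)$, with $\eps=0$ in the unsmoothed case. The left side equals $\|\theta'-\theta\|\,e^T(u_i-u_i')$. Also $r+r'\ge\|\theta'-\theta\|$ and $\|q-q'\|\ge\|u_i-u_i'\|$. This gives \eqref{mono} unless $\eps=0$ and $Y_i\in\{\theta,\theta'\}$. If $Y_i=\theta$, then $u_i-u_i'=v+e$ and $\|v+e\|^2\le2+2e^Tv=2e^T(v+e)$. The case $Y_i=\theta'$ is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L2}]
We may assume that $\zeta=\ell(k^{3/2}+\|x\|^3)$ is smaller than a suitable absolute constant. Each of $\ell\|x\|$, $\ell\|x\|^2$ and $k\ell\|x\|$ is at most $\zeta$. We show that the density has a continuous version and prove the bound for that version. This suffices, since a log-concave version is continuous in the interior of its support, and so agrees with the continuous version wherever the latter is positive.

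We begin near the mean. With $s_j=a_j^T\xi$, the characteristic function is $\psi(\xi)=\prod_je^{-\mathrm is_j}(1-\mathrm is_j)^{-1}$. Here $\sum_js_j^2=\|\xi\|^2$ and $|s_j|\le\ell\|\xi\|$. The argument of $\psi$ is $\vartheta=\sum_j(\arctan s_j-s_j)$, so $|\vartheta|\le\ell\|\xi\|^3/3$. By concavity of the logarithm,
\[
e^{-\|\xi\|^2/2}\le|\psi(\xi)|\le(1+\ell^2\|\xi\|^2)^{-1/(2\ell^2)}=\E e^{-\omega\|\xi\|^2/2},
\]
where $\omega/\ell^2$ is chi-square with $\ell^{-2}$ degrees of freedom. We have $\E\omega^{-(k+3)}=\prod_{j=1}^{k+3}(1-2j\ell^2)^{-1}\le2$, so $\E\omega^{-q}\le2$ for $0\le q\le k+3$. In particular $\psi$ is integrable. Fourier inversion and the inequality $\cos(\vartheta-\xi^Ty)\ge1-\vartheta^2-(\xi^Ty)^2$ give, for all $y$,
\begin{align}
(2\pi)^{k/2}f(y)&\ge1-\tfrac19\ell^2k(k+2)(k+4)\,\E\omega^{-k/2-3}-\|y\|^2\,\E\omega^{-k/2-1}\notag\\
&\ge1-4\ell^2k^3-2\|y\|^2.\label{center}
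\end{align}

Next we tilt. Put $\sigma_j=a_j^Tx$, so that $|\sigma_j|\le\ell\|x\|\le1/4$, and let
\[
\Lambda=\sum_j\{-\log(1-\sigma_j)-\sigma_j\}\ge\tfrac12\|x\|^2-\ell\|x\|^3.
\]
The function $y\mapsto e^{x^Ty-\Lambda}f(y)$ is the density of $\sum_j\{w_j/(1-\sigma_j)-1\}a_j$. Its mean is $x+m$, where $m=\sum_j\sigma_j^2a_j/(1-\sigma_j)$ and $\|m\|\le\frac43\ell\|x\|^2$. Its covariance matrix $\Gamma$ satisfies
\[
(1+\ell\|x\|)^{-2}I_k\preceq\Gamma\preceq(1-\ell\|x\|)^{-2}I_k.
\]
Apply \eqref{center} to the vectors $\Gamma^{-1/2}a_j/(1-\sigma_j)$, which have norm at most $2\ell$. Use the point $y=-\Gamma^{-1/2}m$, which has norm at most $2\ell\|x\|^2$. We obtain
\[
f(x)\ge e^{\Lambda-\|x\|^2}(1-\ell\|x\|)^k(2\pi)^{-k/2}(1-16\ell^2k^3-8\ell^2\|x\|^4)\ge\phi(x)(1-C\zeta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L3}]
We use Corollary~2.2 of \citet{shao}, which is as follows. Let $W=\sum_i\zeta_i$, where $\zeta_i$ is a function of $Y_i$, $\E\zeta_i=0$ and $\sum_i\E\zeta_i\zeta_i^T=I_k$. Let $R$ be a statistic and $O$ an event. Let $\Delta\ge\|R\|\mathbf 1_O$, and let $\Delta^{(i)}$ be independent of $Y_i$. Then, for every convex set $B$, the difference $|\Pr(W+R\in B)-\Pr(Z\in B)|$ is at most
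\begin{equation}\label{SZ}
259\sqrt k\sum_i\E\|\zeta_i\|^3+2\E(\|W\|\Delta)+2\sum_i\E(\|\zeta_i\|\,|\Delta-\Delta^{(i)}|)+\Pr(O^c).
\end{equation}

Put $\ell=(n\lambda)^{-1/2}$ and $\delta=(\lambda\sqrt n)^{-1}$. Since $\lambda\le1/k$, we have $\sqrt k\,\ell\le\delta$. We may assume that $(k+\kappa^2)\delta\le1/2$. Let $X_i=U_{\theta_0,v}(Y_i)$, $\xi_i=\Sigma_v^{-1/2}X_i$ and $m=\E\xi_i$. Since $\Sigma_v\succeq\Sigma$, we have $\|\xi_i\|^2\le1/\lambda$. Also $k\|m\|^2=k\kappa^2/n\le\kappa^2\delta\le1/2$. Define
\[
\zeta_i=n^{-1/2}(I_k-mm^T)^{-1/2}(\xi_i-m),\qquad N_i=n^{-1}(\xi_i\xi_i^T-I_k),\qquad N=\sum_iN_i.
\]
Then $\|\zeta_i\|\le3\ell$, $\sum_i\E\|\zeta_i\|^2=k$, $\E\|W\|^4\le Ck^2$ and $\|N_i\|_F\le2\delta$. Moreover
\[
\E\|N\|_F^2=\sum_i\E\|N_i\|_F^2\le n^{-1}\E\|\xi_1\|^4\le k/(n\lambda)\le\delta^2.
\]
Let $O=\{\|N\|_F\le1/2\}$, so that $\Pr(O^c)\le4\delta^2$. On $O$,
\[
T_n(\theta_0,v)=\big\|(I_k+N)^{-1/2}\{(I_k-mm^T)^{1/2}W+\sqrt n\,m\}\big\|^2 .
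\]
Write the vector inside the norm as $W+R+\sqrt n\,m$. On $O$ we have $\|(I_k+N)^{-1/2}-I_k\|\le\|N\|_F$, and therefore
\[
\|R\|\le\Delta:=\|N\|_F(\|W\|+\kappa)+\|m\|^2\|W\|.
\]
Let $N^{(i)}=N-N_i$ and $W^{(i)}=W-\zeta_i$, and form $\Delta^{(i)}$ from them in the same way. Then
\[
|\Delta-\Delta^{(i)}|\le\|N_i\|_F(\|W^{(i)}\|+\kappa)+(\|N^{(i)}\|_F+2\delta+\|m\|^2)\|\zeta_i\|.
\]
Independence and the Cauchy--Schwarz inequality give
\begin{align*}
\sum_i\E(\|\zeta_i\|\,|\Delta-\Delta^{(i)}|)&\le\sqrt k\,\delta(\sqrt k+\kappa)+k(3\delta+\|m\|^2),\\
\E(\|W\|\Delta)&\le\delta(Ck+\kappa\sqrt k)+k\|m\|^2 .
\end{align*}
Also $\sqrt k\sum_i\E\|\zeta_i\|^3\le3k\delta$. Thus \eqref{SZ} is at most $C(k+\kappa^2)\delta$. Taking for $B$ the balls centered at $-\sqrt n\,m$ proves the bound on the distribution function.

On $O$, the matrix with rows $X_i^T$ has smallest singular value at least $(n\lambda/2)^{1/2}$. By Lemma~\ref{L1}, $\sum_i\|X_i-\hat u_i\|^2\le2\|\sum_iX_i\|$. Suppose that $O$ occurs and $\|\sum_iX_i\|\le n\lambda/16$. Then the matrix with rows $\hat u_i^T$ has smallest singular value at least
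\[
(n\lambda/2)^{1/2}-(n\lambda/8)^{1/2}=(n\lambda/8)^{1/2},
\]
which means that $\hat\lambda\ge\lambda/8$. Since $\Sigma_v\preceq I_k$, we have $\E\|\sum_iX_i\|\le\sqrt n(1+\kappa)$. Hence $\Ps(\hat\lambda<\lambda/8)\le4\delta^2+16(1+\kappa)\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
We smooth the norm, bound the posterior density from below with constants that do not depend on the smoothing, and pass to the limit. A lower bound is enough because both laws have total mass one.

For $\eps>0$, the function $\theta\mapsto P\{\rho_\eps(Y-\theta)-\|Y\|\}$ is smooth and coercive, with a positive definite Hessian. Let $\theta^\eps(P)$ be its minimizer, which is the unique zero of $\theta\mapsto PU^\eps(Y-\theta)$. Put $u_i^\eps(P)=U^\eps(Y_i-\theta^\eps(P))$. For $\eps=0$, put $\theta^0(P)=\theta(P)$ and $u_i^0(P)=U_{\theta(P),v(P)}(Y_i)$. Write
\[
\Xi^\eps(P)=(\theta^\eps(P),u_1^\eps(P),\dots,u_n^\eps(P)).
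\]

In Steps 1--4, $\eps$ is fixed, and $\hat A$, $\hat\lambda$, $a_i$ and $P_z$ are defined as in \eqref{tilt} from $\hat u_i=u_i^\eps(\mathbb P_n)$. Put
\[
\ell=(n\hat\lambda)^{-1/2},\qquad\delta=(\hat\lambda\sqrt n)^{-1},\qquad\Omega=\{z:\|z\|<1/(64\delta)\},
\]
and assume in these steps that $\delta\le1$. Since $\tr\hat A\le n$, we have $\sqrt k\,\ell\le\delta$. Also $\sum_ia_ia_i^T=I_k$, $\|a_i\|\le\ell$ and $\Pr(Z\notin\Omega)\le64\sqrt k\,\delta$.

\smallskip\noindent\emph{Step 1: the signs after tilting $(\eps\ge0)$.}
Fix $z\in\Omega$. Put $c_i=1+a_i^Tz\ge1/2$, $u_i=u_i^\eps(P_z)$ and $b_i=\hat A^{-1/2}u_i$, so that $\|b_i\|\le\ell$. We have $\sum_ic_iu_i=0$ and $\sum_ic_i\hat u_i=\hat A^{1/2}z$. Lemma~\ref{L1} gives $\sum_i\|u_i-\hat u_i\|^2\le4\sqrt n\|z\|$, and hence
\[
\sum_i\|b_i-a_i\|^2\le\tau:=4\delta\|z\|\le1/16.
\]
Let $\mathbf a$ and $\mathbf b$ be the $n\times k$ matrices with rows $a_i^T$ and $b_i^T$. The matrix $\mathbf{aa}^T$ is an orthogonal projection. Define
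\[
K=\mathbf b^T\mathbf a=I_k+(\mathbf b-\mathbf a)^T\mathbf a,\qquad
R=(\mathbf b-\mathbf a)^T(I_n-\mathbf{aa}^T)(\mathbf b-\mathbf a).
\]
Then $\|K-I_k\|\le1/4$, and
\begin{equation}\label{alg}
\|K^{-1}\|\le\tfrac43,\qquad\sum_ib_i=-Kz,\qquad\sum_ib_ib_i^T=KK^T+R,\qquad R\succeq0,\quad\tr R\le\tau.
\end{equation}
Our bound on $K-I_k$ is only $\sqrt\tau$, of order $n^{-1/4}$. The rate $n^{-1/2}$ is obtained because $K$ cancels in Step 4.

\smallskip\noindent\emph{Step 2: the Jacobian of the tilted median $(\eps>0)$.}
Let $G(z)=\theta^\eps(P_z)$ for $z\in\Omega$. The $b_i$, and hence $K$, are functions of $G(z)$, and $z=-K^{-1}\sum_ib_i$. So $G$ is injective. Put $H_i=\nabla^2\rho_\eps(Y_i-\theta)\succ0$ and $H=\sum_iH_i$, evaluated at $\theta=G(z)$. The implicit function theorem, applied to $\sum_i(1+a_i^Tz)U^\eps(Y_i-\theta)=0$, gives
\[
\Big(\sum_ic_iH_i\Big)G'(z)=\hat A^{1/2}K .
\]
Thus $G$ is a diffeomorphism of $\Omega$ onto an open set. As $c_i\le1+\ell\|z\|$,
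\begin{equation}\label{jac}
|\det G'(z)|\ge(1+\ell\|z\|)^{-k}\,\frac{\det\hat A^{1/2}\,|\det K|}{\det H}.
\end{equation}

\smallskip\noindent\emph{Step 3: the posterior density $(\eps>0)$.}
A posterior draw $P$ is the normalization of $\sum_iw_i\delta_{Y_i}+\nu$. Here the $w_i$ are independent $\mathrm{Exp}(1)$ variables, and $\nu$ is an independent gamma process with base measure $\beta$. Its total mass $\gamma$ has mean $M$. Condition on $\nu$, and put
\[
u_i(\theta)=U^\eps(Y_i-\theta),\qquad s(\theta)=\nu U^\eps(Y-\theta),\qquad H_\nu=\nu\nabla^2\rho_\eps(Y-\theta)\succeq0.
\]
Then $\|s(\theta)\|\le\gamma$. Also $\theta^\eps(P)=\theta$ if and only if $w$ belongs to
\[
L(\theta)=\Big\{w\in(0,\infty)^n:\sum_iw_iu_i(\theta)=-s(\theta)\Big\}.
\]
For $\theta\in G(\Omega)$ the $u_i(\theta)$ span $\R^k$, by \eqref{alg}. On this open set, $\theta^\eps(P)$ has the conditional density
\begin{equation}\label{dens}
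p_\nu(\theta)=\det\Big(\sum_iu_iu_i^T\Big)^{-1/2}\int_{L(\theta)}\det\Big(\sum_iw_iH_i+H_\nu\Big)e^{-\sum_iw_i}\,\mathrm dw,
\end{equation}
where $\mathrm dw$ is $(n-k)$-dimensional Lebesgue measure.

To see this, work in a neighborhood on which the matrix $u_I$ with columns $u_i(\theta)$, $i\in I$, is invertible, for some set $I$ of $k$ indices. Fix $w_{I^c}$. The equation defining $L(\theta)$ gives $w_I$ as a smooth function of $\theta$, with derivative $u_I^{-1}(\sum_iw_iH_i+H_\nu)$. This function is injective where $w_I>0$, because $\theta^\eps$ is unique. Change variables from $w_I$ to $\theta$ and integrate over $w_{I^c}$. On $L(\theta)$ we have $|\det u_I|^{-1}\mathrm dw_{I^c}=\det(\sum_iu_iu_i^T)^{-1/2}\mathrm dw$, and \eqref{dens} follows.

Dropping $H_\nu$ does not increase \eqref{dens}. Write each $H_i$ as a sum of positive semidefinite matrices of rank one. The Cauchy--Binet formula then gives
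\[
\det\Big(\sum_iw_iH_i\Big)=\sum_{J=(i_1,\dots,i_k)}d_J\,w_{i_1}\cdots w_{i_k},\qquad d_J\ge0,\qquad\sum_Jd_J=\det H,
\]
where indices may repeat. Suppose that $i$ occurs $m_i$ times in $J$. Then $w_{i_1}\cdots w_{i_k}e^{-\sum_iw_i}$ is the joint density of independent $\mathrm{Gamma}(1+m_i,1)$ variables, multiplied by $\prod_im_i!\ge1$. The integral of a joint density over $L(\theta)$, normalized as in \eqref{dens}, is the resulting density of $\sum_iw_iu_i$ at $-s(\theta)$. This version of the density is log-concave, by Pr\'ekopa's theorem. Therefore, at $\theta=G(z)$,
\begin{equation}\label{low}
p_\nu(\theta)\ge\frac{\det H}{\det\hat A^{1/2}}\,\min_Jf_J\big(-\hat A^{-1/2}s(\theta)\big).
\end{equation}
Here $f_J$ is a log-concave density of $\sum_{i=1}^nw_ib_i+\sum_{j=1}^kw_j'b_{i_j}$, with all $n+k$ weights independent $\mathrm{Exp}(1)$.

\smallskip\noindent\emph{Step 4: comparison $(\eps>0)$.}
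By \eqref{alg}, $f_J$ has mean $-Kz+\sum_jb_{i_j}$ and covariance matrix $\Gamma_J=KK^T+R_J$, where $R_J\succeq0$ and $\tr R_J\le\tau+k\ell^2$. Hence
\[
\|\Gamma_J^{-1/2}K\|\le1,\qquad\|\Gamma_J^{-1/2}\|\le\tfrac43,\qquad\det\Gamma_J\le(\det K)^2e^{2(\tau+k\ell^2)}.
\]
After standardization, the coefficient vectors have norm at most $2\ell$, and the argument of $f_J$ in \eqref{low} becomes
\[
x=\Gamma_J^{-1/2}\Big(Kz-\sum_jb_{i_j}-\hat A^{-1/2}s(\theta)\Big),\qquad\|x\|\le\|z\|+\eta,\quad\eta:=2(k+\gamma)\ell.
\]
If $\eta\le1$, then $\phi(x)\ge\phi(z)e^{-\eta(1+\|z\|)}$. Apply Lemma~\ref{L2} in \eqref{low} and multiply by \eqref{jac}. The factors $\det H$, $\det\hat A^{1/2}$ and $|\det K|$ cancel, and we get
\begin{equation}\label{key}
p_\nu(G(z))\,|\det G'(z)|\ge\phi(z)\{1-e(z,\gamma)\},\qquad z\in\Omega,
\end{equation}
where
\[
e(z,\gamma)=k\ell\|z\|+4\delta\|z\|+k\ell^2+\eta(1+\|z\|)+C\ell\{k^{3/2}+(1+\|z\|)^3\}.
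\]
If $\eta>1$, then \eqref{key} is trivial. From $\sqrt k\,\ell\le\delta\le1$ and $\E\gamma=M$ we obtain $\E e(Z,\gamma)\le C(k+M)\delta$.

Let $h$ be continuous with values in $[0,1]$. Since $\Xi^\eps$ is a function of $\theta^\eps$, integrating \eqref{key} and averaging over $\nu$ gives
\begin{equation}\label{smooth}
\int h(\Xi^\eps(P))\,\mathrm d\Pi(P)\ge\E\{h(\Xi^\eps(P_Z))\mathbf 1_\Omega(Z)\}-C(k+M)\delta.
\end{equation}

\smallskip\noindent\emph{Step 5: proof of {\upshape(i)}.}
We may assume that $\delta\le1/2$ for $\eps=0$, since otherwise (i)--(iii) are trivial. The points are not collinear, because otherwise all the $\hat u_i$ would be parallel and $\hat\lambda$ would vanish. So a distribution $P$ that charges every $Y_i$ has a unique median.

Let $P^{(\eps)}$ tend to such a $P$ in total variation as $\eps\to0$. We claim that $\Xi^\eps(P^{(\eps)})\to\Xi^0(P)$. The convex criterion functions converge locally uniformly, so $\theta_\eps:=\theta^\eps(P^{(\eps)})\to\theta(P)$. Hence $U^\eps(y-\theta_\eps)\to U(y-\theta(P))$ for $y\ne\theta(P)$. Also $PU^\eps(Y-\theta_\eps)\to0$. If $\theta(P)$ is an atom of $P$, dominated convergence now gives $U^\eps(\theta(P)-\theta_\eps)\to v(P)$. This proves the claim.

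Applied to $\mathbb P_n$, the claim shows that $\hat\lambda$, $\delta$ and the $a_i$ converge to their unsmoothed values. In particular Steps 1--4 apply for small $\eps$. Apply the claim next to $P_z$, $z\in\Omega$, and to each posterior draw. By dominated convergence, \eqref{smooth} holds for $\eps=0$. Removing $\mathbf 1_\Omega$ costs at most $64\sqrt k\,\delta$. Taking the supremum over $h$ shows that the laws of $\Xi^0(P)$ and $\Xi^0(P_Z)$ are within $C(k+M)\delta$ in total variation. This implies (i). From now on $\eps=0$.

\smallskip\noindent\emph{Step 6: proof of {\upshape(ii)}.}
For $z\in\Omega$, \eqref{alg} gives $T_n[P_z]=z^T\{I_k+K^{-1}R(K^{-1})^T\}^{-1}z$. Therefore
\[
\frac{\|z\|^2}{1+8\delta\|z\|}\le T_n[P_z]\le\|z\|^2 .
\]
If $z\in\Omega$ and $T_n[P_z]\le x<\|z\|^2$, then $\|z\|^2\le9x/8$, and so $x<\|z\|^2\le x+9\delta x^{3/2}$. The probability that $\|Z\|^2$ falls in this interval is at most $9\delta\sup_ss^{3/2}F_k'(s)$. Now
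\[
s^{3/2}F_k'(s)=\E\|Z\|^3\,F_{k+3}'(s)\le Ck .
\]
With (i), this proves the first inequality of (ii). The second follows from the continuity of $F_k$.

\smallskip\noindent\emph{Step 7: proof of {\upshape(iii)}.}
Let $\mathbf u$ have rows $u_i^0(P)^T$. By Step 5 and \eqref{alg}, outside an event of posterior probability at most $C(k+M)\delta$ we have $\|x\|\le2\ell\|\mathbf ux\|$ for all $x\in\R^k$. The number $T_n[P]^{1/2}$ is the least $t$ such that $\sum_ix^Tu_i^0(P)\le t\|\mathbf ux\|$ for all $x$.

Since the points are distinct, changing $v$ alters at most one row of $\mathbf u$, by a vector of norm at most $2$. Each of $\sum_ix^Tu_i^0(P)$ and $\|\mathbf ux\|$ then changes by at most $2\|x\|\le4\ell\|\mathbf ux\|$. Write $r=r_{1-\alpha}$. Outside the exceptional event, $\theta(P)\in\cC_n(\alpha)$ thus implies
\[
T_n[P]^{1/2}\le\sqrt r+4\ell(1+\sqrt r).
\]
The density $g_k$ of $\|Z\|$ satisfies $(1+s)g_k(s)\le C\sqrt k$. By (ii), the posterior probability of $\cC_n(\alpha)$ is at most $F_k(r)+C\sqrt k\,\ell+C(k+M)\delta$. Since $F_k(r)\le1-\alpha+C(k+M)\delta$, this proves (iii).

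\smallskip\noindent\emph{Step 8: optimality.}
Let $e_1,\dots,e_k$ be the coordinate vectors. Take $N$ copies of each of $\pm e_1,\dots,\pm e_k$, and $m=\lceil\sigma/2\rceil$ copies of the origin, where $\sigma^2=2N$. Then $\theta(\mathbb P_n)=0$, $\hat u_i=Y_i$ and $\hat A=\sigma^2I_k$, so $\hat\lambda\to1/k$. For $\|z\|<\sigma$, we have $\theta(P_z)=0$ if and only if $\sigma\|z\|\le m$. Thus
\[
\Pr(\theta(P_Z)=0)=\Pr(\|Z\|\le m/\sigma)+O(\sigma^{-2}).
\]

Under the posterior, $\theta(P)=0$ if and only if $\|\sum_iw_iY_i\|\le w_0$. Here $w_0\sim\mathrm{Gamma}(m,1)$ is the total weight at the origin, which is independent of the sum. The coordinates of $\sigma^{-1}\sum_iw_iY_i$ are independent, with characteristic function $(1+s^2/(2N))^{-N}$. They are therefore distributed as $\sqrt{\omega_j}Z_j$, with $N\omega_j\sim\mathrm{Gamma}(N,1)$ and all variables independent. Hence
\[
\Pi(\theta(P)=0)=\E\Psi(w_0/\sigma,\omega_1,\dots,\omega_k),\qquad\Psi(t,x)=\Pr\Big(\sum_jx_jZ_j^2\le t^2\Big).
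\]
The function $\Psi$ is bounded, and it is smooth near $(1/2,1,\dots,1)$. The variable $w_0/\sigma$ has mean $m/\sigma$, variance $m/\sigma^2$ and third absolute central moment $O(\sigma^{-3/2})$. The $\omega_j$ have mean $1$ and variance $1/N$. A second-order Taylor expansion gives
\[
\Pi(\theta(P)=0)-\Pr(\theta(P_Z)=0)=\frac{g_k'(1/2)+o(1)}{4\sigma}.
\]
Finally, $g_k'(1/2)>0$ for $k\ge2$, and $\sigma\le\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Choose $v$ with $\Ps U_{\theta_0,v}=0$, so that Lemma~\ref{L3} applies with $\kappa=0$. On the event $\{\hat\lambda\ge\lambda/8\}$, Theorem~\ref{T2}(ii) gives
\begin{equation}\label{crit}
|F_k(r_{1-\alpha})-(1-\alpha)|\le e_n:=\frac{C(k+M)}{\lambda\sqrt n}.
\end{equation}
By Lemma~\ref{L3}, this event fails with probability at most $e_n$, and the law of $F_k(T_n(\theta_0,v))$ is within $e_n$ of the uniform law in Kolmogorov distance. As the bounds in \eqref{crit} are not random,
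\[
|\Ps(T_n(\theta_0,v)>r_{1-\alpha})-\alpha|\le3e_n .
\]
It remains to note that $T_n(\theta_0)\le T_n(\theta_0,v)$, with equality almost surely if $\Ps\{\theta_0\}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
The Kolmogorov distance is subadditive under convolution. Let $\theta_j=\theta(\Ps_j)$ and $v_j=v(\Ps_j)$. By Lemma~\ref{L3}, the sampling distribution function of $\sum_jT^{(j)}(\theta_j,v_j)$ is within $e/3$ of $F_{2k}$, if the constant in $e$ is large enough. The same lemma shows that $\hat\lambda_j\ge\lambda_j/8$ for both samples, except with probability at most $e/3$. On that event, by Theorem~\ref{T2}(ii), the posterior distribution function of $\sum_jT^{(j)}[P_j]$ is within $e/3$ of $F_{2k}$. We conclude as in the proof of Theorem~\ref{T1}. If $\theta_1=\theta_2$, the test can reject only when $\cC(\alpha)$ misses $(\theta_1,\theta_2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
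We may assume that $e_n\le\alpha/2$, with $e_n$ as in \eqref{crit}. The ratio $q(x)$ of the non-central to the central chi-square density is a power series in $x$ with nonnegative coefficients, so it is nondecreasing. Hence $q(x)\{1-F_k(x)\}\le1$. On $\{\hat\lambda\ge\lambda/8\}$, inequality \eqref{crit} holds, so $q\le2/\alpha$ between $r_{1-\alpha}$ and $\chi^2_{k;\alpha}$. On this event,
\[
|F_k(r_{1-\alpha};\kappa^2)-F_k(\chi^2_{k;\alpha};\kappa^2)|\le2e_n/\alpha .
\]
Now apply Lemma~\ref{L3} with $v=0$, and argue as for Theorem~\ref{T1} with $F_k(\cdot\,;\kappa^2)$ in place of $F_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T5}]
We first fix $p$ and find the limit of the posterior. In this part, constants may depend on $k$ and $p$, and probabilities refer to the joint law of the data and the weights.

Put $t_n=n^{-p/2}$. The vector $h_n=\theta(P)/t_n$ minimizes the convex function
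\[
L_n(h)=\frac1{\sqrt n}\sum_iw_i(\|Y_i/t_n-h\|-\|Y_i/t_n\|)=-h^TX_n+\frac1{\sqrt n}\sum_iw_i\,g(Y_i/t_n,h).
\]
Here $X_n=n^{-1/2}\sum_iw_iU(Y_i)$ and $g(y,h)=\|y-h\|-\|y\|+h^TU(y)$, which satisfies
\[
0\le g(y,h)\le\min\{2\|h\|,\ \|h\|^2/(2\|y\|)\}.
\]
Let $\Lambda$ be the spherically symmetric measure with $\Lambda(\|y\|\le s)=s^{1/p}$ for all $s>0$. The law of $Y_1/t_n$, multiplied by $\sqrt n$, is the restriction of $\Lambda$ to $\{\|y\|\le1/t_n\}$. By scaling, there are $c_1,c_2\in(0,\infty)$ such that
\[
\E L_n(h)\to\int g(y,h)\,\mathrm d\Lambda(y)=c_1\|h\|^{1+1/p},
\]
and, for $\|h\|\le1/t_n$,
\begin{equation}\label{drift}
\E L_n(h)\ge\int_{\|y\|\le\|h\|}g(y,h)\,\mathrm d\Lambda(y)=c_2\|h\|^{1+1/p}.
\end{equation}
The variance of $L_n(h)+h^TX_n$ is at most $4\|h\|\,\E g(Y_1/t_n,h)=O(n^{-1/2})$. So this convex function of $h$ converges in probability to $c_1\|h\|^{1+1/p}$, pointwise and hence uniformly on compact sets \citep{hjortpollard}. The limit is strictly convex and superlinear, and $X_n$ is tight. It follows that
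\begin{equation}\label{lim}
h_n=c_3\|X_n\|^{p-1}X_n+o_P(1)\quad\text{for some }c_3>0 .
\end{equation}

Next we bound moments. Fix $q>\max(k,3p)$. By the Marcinkiewicz--Zygmund inequality, the increment of $L_n-\E L_n$ between $h$ and $h'$ has $L_q$-norm at most $c\|h-h'\|$. Since $q>k$, chaining \citep[Theorem~2.2.4]{vw} bounds the $L_q$-norm of $\sup_{\|h\|\le x}|L_n(h)-\E L_n(h)|$ by $c'x$. Suppose that $\|h_n\|>x$. Then $x<1/t_n$, as $\theta(P)$ lies in the unit ball. By convexity, $L_n(h)\le0$ for some $h$ with $\|h\|=x$. So \eqref{drift} and Markov's inequality give $\Pr(\|h_n\|>x)\le c''x^{-q/p}$. Thus $\sup_n\E\|h_n\|^3<\infty$, and the posterior third moment of $h_n$ is $O_P(1)$.

Let $Z_n=(k/n)^{1/2}\sum_iU(Y_i)$, which converges in distribution to $Z$. Given the data, $\sqrt kX_n-Z_n$ converges in distribution to $\N_k(0,I_k)$, by the Lindeberg theorem. Write $\mathcal L_{p,z}$ for the law of $\|X\|^{p-1}X$, where $X\sim\N_k(z,I_k)$. By \eqref{lim} and the moment bound, the posterior law of a fixed multiple of $h_n$ converges in distribution to $\mathcal L_{p,Z}$, jointly with its mean and covariance matrix.

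Let $D_{p,z}$ be the squared Mahalanobis distance from the mean of $\mathcal L_{p,z}$, and put
\[
B_p(z)=\mathcal L_{p,z}\{h:D_{p,z}(h)<D_{p,z}(0)\}.
\]
The ellipsoid test is invariant under rescaling, and it rejects if $\Pi(D(\theta(P))<D(0))>1-\alpha$. This posterior probability is a lower semicontinuous function of the law, the mean and the nonsingular covariance matrix. The portmanteau theorem therefore gives
\begin{equation}\label{port}
\liminf_{n\to\infty}\pi_n(Q_p)\ge\Pr(B_p(Z)>1-\alpha).
\end{equation}

We now let $p\to\infty$ with $z\ne0$ fixed. By rotation, take $z=\|z\|e_1$. The law $\mathcal L_{p,z}$ has mean $m_pe_1$ and covariance matrix $\mathrm{diag}(s_p,s_p',\dots,s_p')$. The inequality $D_{p,z}(h)<D_{p,z}(0)$ holds if $2m_ph_1>(1+s_p/s_p')\|h\|^2$. For $h=\|x\|^{p-1}x$, this condition reads
\begin{equation}\label{half}
2m_px_1>(1+s_p/s_p')\|x\|^{p+1}.
\end{equation}
We have
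\[
m_p=\int_{x_1>0}\|x\|^{p-1}x_1\{\phi(x-z)-\phi(x+z)\}\,\mathrm dx .
\]
The integrand is positive on the whole half-space, so $m_p^{1/p}\to\infty$. Further, $s_p\le\E\|X\|^{2p}$ and $s_p'=\E(\|X\|^{2p-2}X_2^2)$. Up to constants depending on $k$ and $z$, the density $\phi(x-z)$ lies between $e^{-\|x\|^2}$ and $e^{-\|x\|^2/4}$. Hence $s_p/s_p'=O(4^p)$.

Every $x$ with $x_1>0$ thus satisfies \eqref{half} for all large $p$. By Fatou's lemma, $\liminf_pB_p(z)\ge\Pr(X_1>0)$, which exceeds $1-\alpha$ when $\|z\|>z_\alpha$. Applying Fatou's lemma again in \eqref{port} proves the first assertion.

For the second, spread the mass that $Q_p$ gives to the ball of radius $s$ uniformly over that ball. The resulting distribution belongs to $\mathcal S$, and $\pi_n$ changes by at most $ns^{1/p}$. Letting $s\to0$ shows that $\sup_{\mathcal S}\pi_n\ge\pi_n(Q_p)$ for all $n$ and $p$.
\end{proof}

\section{Discussion}\label{S7}

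For the spatial median, agreement between credibility and coverage does not require an approximately Gaussian posterior. The distances of the observations enter our two density bounds through the Hessian of the criterion, and its determinant cancels when they are compared. What remains depends on the signs, which Lemma~\ref{L1} controls for every data set. A region shaped by signs is therefore calibrated in finite samples under a condition on directions alone, whereas a region shaped by posterior moments is not.

Some questions remain open. We have shown that the rate $n^{-1/2}$ is optimal for the approximation of the posterior, but we have no matching lower bound for the error in the size. We also do not claim that the dependence on $k$ and $\lambda$ is sharp. In the two-sample problem the joint region is calibrated, but the test of equality is conservative, so at regular distributions it does not supersede the asymptotically exact test of \citet{BG20}. It would be useful to have a credible region for the difference of two medians that is uniformly valid and also asymptotically exact in the regular case.

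\begin{thebibliography}{}

\bibitem[Almudevar et~al.(2000)]{almudevar}
Almudevar, A., Field, C., and Robinson, J. (2000).
The density of multivariate M-estimates.
{\em The Annals of Statistics}, 28:275--297.

\bibitem[Bhattacharya and Ghosal(2020)]{BG20}
Bhattacharya, I. and Ghosal, S. (2020).
Bayesian nonparametric tests for multivariate locations.
arXiv preprint, July 2020.

\bibitem[Bhattacharya and Ghosal(2022)]{BG22}
Bhattacharya, I. and Ghosal, S. (2022).
Bayesian inference on multivariate medians and quantiles.
{\em Statistica Sinica}, 32. arXiv:1909.10110.

\bibitem[Chang and Kuchibhotla(2024)]{chang}
Chang, W. and Kuchibhotla, A.~K. (2024).
Assumption-lean honest inference for $Z$-functionals.
arXiv:2407.12278.

\bibitem[Cheng et~al.(2023)]{cheng}
Cheng, G., Peng, L., and Zou, C. (2023).
Statistical inference for ultrahigh dimensional location parameter based on spatial median.
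arXiv preprint.

\bibitem[DiCiccio and Romano(1990)]{diciccio}
DiCiccio, T.~J. and Romano, J.~P. (1990).
Nonparametric confidence limits by resampling methods and least favorable families.
{\em International Statistical Review}, 58:59--76.

\bibitem[Efron(1981)]{efron}
Efron, B. (1981).
Nonparametric standard errors and confidence intervals.
{\em Canadian Journal of Statistics}, 9:139--158.

\bibitem[Feng(2026)]{feng}
Feng, L. (2026).
High-dimensional data analysis for elliptically symmetric distributions.
arXiv:2604.13944.

\bibitem[Hjort and Petrone(2007)]{hjortpetrone}
Hjort, N.~L. and Petrone, S. (2007).
Nonparametric quantile inference using Dirichlet processes.
In {\em Advances in Statistical Modeling and Inference}. World Scientific. arXiv:2608.08355.

\bibitem[Hjort and Pollard(1993)]{hjortpollard}
Hjort, N.~L. and Pollard, D. (1993).
Asymptotics for minimisers of convex processes.
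Research report, University of Oslo.

\bibitem[Knight(1998)]{knight}
Knight, K. (1998).
Limiting distributions for $L_1$ regression estimators under general conditions.
{\em The Annals of Statistics}, 26:755--770.

\bibitem[Milasevic and Ducharme(1987)]{milasevic}
Milasevic, P. and Ducharme, G.~R. (1987).
Uniqueness of the spatial median.
{\em The Annals of Statistics}, 15:1332--1333.

\bibitem[Minsker and Strawn(2023)]{minsker}
Minsker, S. and Strawn, N. (2023).
The geometric median and applications to robust mean estimation.
arXiv:2307.03111.

\bibitem[Oja and Randles(2004)]{oja}
Oja, H. and Randles, R.~H. (2004).
Multivariate nonparametric tests.
{\em Statistical Science}, 19:598--605.

\bibitem[Parzen et~al.(1994)]{parzen}
Parzen, M.~I., Wei, L.~J., and Ying, Z. (1994).
A resampling method based on pivotal estimating functions.
{\em Biometrika}, 81:341--350.

\bibitem[Ray and van~der Vaart(2021)]{ray}
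Ray, K. and van~der Vaart, A. (2021).
On the Bernstein--von Mises theorem for the Dirichlet process.
{\em Electronic Journal of Statistics}, 15. arXiv:2008.01130.

\bibitem[Sch\"otz(2026)]{schoetz}
Sch\"otz, C. (2026).
Weighted power Fr\'echet means in metric spaces with curvature bounded above.
arXiv:2610.00501.

\bibitem[Shao and Zhang(2022)]{shao}
Shao, Q.-M. and Zhang, Z.-S. (2022).
Berry--Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms.
{\em Bernoulli}, 28. arXiv:2102.04923.

\bibitem[Skovgaard(1990)]{skovgaard}
Skovgaard, I.~M. (1990).
On the density of minimum contrast estimators.
{\em The Annals of Statistics}, 18:779--789.

\bibitem[Takatsu and Kuchibhotla(2025)]{takatsu}
Takatsu, K. and Kuchibhotla, A.~K. (2025).
Honest inference for stochastic optimization.
arXiv:2501.07772.

\bibitem[van~der Vaart and Wellner(1996)]{vw}
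van~der Vaart, A.~W. and Wellner, J.~A. (1996).
{\em Weak Convergence and Empirical Processes}. Springer.

\end{thebibliography}
\end{document}
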